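\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage[margin=0.85in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{proposition}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \par\medskip}

\newcommand{\Pmax}{P_{\max}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\winit}{w_{\text{init}}}
\newcommand{\wfin}{w_{\text{fin}}}
\newcommand{\wlo}{\underline{w}}
\newcommand{\whi}{\overline{w}}

\title{Exact minimum-time speed planning through temporarily blocked zones in polynomially many real operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a vehicle that moves along a fixed path, never below a given positive speed, and must avoid $m$ zones, each blocked during a known time interval. Its acceleration limits may depend on position and speed, which covers slopes, drag and a maximum power. We assume that these limits are Lipschitz in the speed and that their difference is at least a fixed fraction of their largest magnitude.
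There are up to $2^m$ ways of passing the zones. We prove that, for a fixed vehicle and speed range, the speeds attainable at an obstacle corner nevertheless form only $O(m^4)$ intervals. This yields an exact minimum-time algorithm with polynomially many real operations, where an obstacle-free problem or a scalar monotone equation counts as one operation.
For a weighted sum of time and energy, with piecewise constant road data and a deadline, we obtain an additive approximation scheme whose output satisfies all constraints exactly.
If the grip may vanish on part of the road, the number of intervals can be exponential and feasibility is NP-hard.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns a vehicle that follows a fixed path, parts of which are closed at known times by red lights, by crossing traffic or, on a railway, by other trains. We look for a globally optimal speed profile.

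We start from the longitudinal model of Ardizzoni, Consolini, Laurini and Locatelli~\cite{ACLL}, with the following notation:
\begin{itemize}
\item $s\in[0,s_f]$ is the position and $w(s)$ is half the squared speed (for brevity, we also call the values of $w$ speeds);
\item $M$ is the mass, $\Pmax$ the maximum power, and $f$ the traction or braking force per unit mass;
\item $\alpha(s)$ is the slope angle and $g$ the acceleration of gravity;
\item $\mu>0$, $c\ge0$ and $\gamma\ge0$ are the coefficients of friction, rolling resistance and drag;
\item $\eta\in[0,1]$ is the fraction of the braking energy that is recovered.
\end{itemize}
The balance of forces and the limits on grip and power read
\[
f=w'+\gamma w+g(\sin\alpha+c),\qquad -g\mu\le f\le\min\left\{g\mu,\frac{\Pmax}{M\sqrt{2w}}\right\}.
\]
Equivalently, $\phi^-(s,w)\le w'\le\phi^+(s,w)$, where
\begin{equation}
\label{eq:vehicle}
\begin{aligned}
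\phi^-(s,w)&=-g\mu-\gamma w-g(\sin\alpha(s)+c),\\
\phi^+(s,w)&=\min\left\{g\mu,\frac{\Pmax}{M\sqrt{2w}}\right\}-\gamma w-g(\sin\alpha(s)+c).
\end{aligned}
\end{equation}
The vehicle passes position $s$ at time $t_w(s)=\int_0^s(2w(r))^{-1/2}dr$. An \emph{obstacle} is a rectangle $O_j=[p_j,q_j]\times(t_j^-,t_j^+)$, with $0\le p_j\le q_j\le s_f$ and $-\infty\le t_j^-<t_j^+\le+\infty$, which the graph of $t_w$ must not meet. Given $m\ge1$ obstacles and a weight $\lambda\ge0$, the problem is
\begin{align}
&\min_w\ \mathcal C(w)=t_w(s_f)+\lambda M\int_0^{s_f}\max\{\eta f(s),f(s)\}\,ds & \label{eq:obj}\\
\textrm{such that}\quad
&\phi^-(s,w(s))\le w'(s)\le\phi^+(s,w(s)) & \text{for a.e. } s\in[0,s_f], \label{eq:dyn}\\
&\wmin(s)\le w(s)\le\wmax(s) & \text{for } s\in[0,s_f], \label{eq:lim}\\
&t_w(q_j)\le t_j^-\quad\text{or}\quad t_w(p_j)\ge t_j^+ & \text{for } j\in\{1,\ldots,m\}, \label{eq:obs}\\
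&w(0)=\winit,\quad w(s_f)=\wfin. & \label{eq:bc}
\end{align}
Three comments are in order:
\begin{itemize}
\item the speed limits are arbitrary functions with values in an interval $[\wlo,\whi]$, where $\wlo>0$. Thus a stop is represented by creeping. Our bounds depend on $\wlo$ only through the logarithm of $\kappa=\whi/\wlo$;
\item a red phase of a traffic light is an obstacle with $p_j=q_j$;
\item for $\lambda=0$ we do not need the form~\eqref{eq:vehicle}, but only Assumption~\ref{ass:main} below.
\end{itemize}

For the discretized problem without~\eqref{eq:obs}, and under suitable assumptions, it is shown in~\cite{ACLL} that a convex relaxation becomes exact after bound tightening, and that the feasible region is a lattice. With~\eqref{eq:obs} the feasible region is in general disconnected, because each obstacle can be passed before or after it is active. These choices interact: a vehicle that hurries through one light may be unable to slow down enough for the next.

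We show that the lattice structure of the obstacle-free problem still makes these $2^m$ choices manageable. We work with real numbers, and count an obstacle-free problem or a scalar monotone equation as one operation. The results are the following.
\begin{itemize}
\item Under Assumption~\ref{ass:main}, the minimum-time problem is solved exactly with a number of operations polynomial in $m$, $\log\kappa$ and the constant $\rho$ of that assumption (Theorem~\ref{thm:main}). Model~\eqref{eq:vehicle} satisfies the assumption for every power and every slope profile. No clearance between obstacles is required.
\item For model~\eqref{eq:vehicle} with piecewise constant road data and a deadline, we find an exactly feasible profile whose cost~\eqref{eq:obj} is within $\varepsilon$ of the optimum (Theorem~\ref{thm:energy}). For a fixed vehicle, $\lambda$ and $\whi$, the number of operations is polynomial in $m$, $1/\varepsilon$, $\log\kappa$, the number of road pieces, the path length and the deadline.
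\item If the grip may vanish on part of the road, deciding feasibility is NP-hard (Proposition~\ref{prop:hard}).
\end{itemize}

\subsection{Literature Review}

\subsubsection{Speed planning without obstacles}
Minimum-time profiles are classically computed by integrating the extreme accelerations forward and backward~\cite{BDG,SM}. In~\cite{CLLM} the optimal profile is characterized as the greatest element of a lattice, and in~\cite{AVP} an interval of initial speeds is propagated along a path. Reference~\cite{ACLL} includes the power constraint and computes the least element of the lattice as well as the greatest. We need both, since together they determine which travel times are possible.

\subsubsection{Speed planning with time-dependent obstacles}
Kant and Zucker~\cite{KZ} plan in the position--time plane with a visibility graph, without acceleration limits. \'O'D\'unlaing~\cite{OD} treats a particle on a line with a constant acceleration bound.

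The closest work is that of Johnson and Hauser~\cite{JH}. For constant bounds on speed and acceleration, they propagate sets of reachable speeds between obstacle corners. They prove that each homotopy class contributes an interval, and they obtain a polynomial running time under additional assumptions. Their paper~\cite{JH2} deals with more general obstacle shapes, which we do not consider. The propagation of speed intervals between corners, and the deformation of a trajectory until it touches a corner, are ideas that we take from this line of work. Our contributions are their extension to limits that depend on position and speed, a bound on the number of intervals for every arrangement of rectangles, and the treatment of energy.

Other methods discretize or relax. The kinodynamic approximation algorithm of~\cite{DXCR} competes with trajectories that keep a safety margin. The planner of~\cite{AY} is optimal for discrete time and a finite set of motion primitives. For energy-aware driving under timing constraints, see~\cite{SSM} for dynamic programming and~\cite{Dong} for a semidefinite relaxation.

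\subsection{Outline of the paper}
In Section~\ref{sec:lattice} we prove that the profiles with a prescribed travel time form a connected set. In Section~\ref{sec:prop} we derive the algorithm from this fact. Section~\ref{sec:two} describes the speeds attainable between two corners, and Section~\ref{sec:count} uses this description to bound the number of intervals. Section~\ref{sec:energy} adds the energy term. Section~\ref{sec:hard} deals with vanishing grip, and Section~\ref{sec:concl} concludes.

\section{Lattice structure and profiles with a prescribed travel time}
\label{sec:lattice}
The following assumption is in force in Sections~\ref{sec:lattice}--\ref{sec:energy}.
\begin{assumption}
\label{ass:main}
The functions $\phi^\pm$ are measurable in $s$, and there are $D>0$ and $\rho\ge1$ such that, for all $s$ and all $u,v\in[\wlo,\whi]$,
\[
\phi^+(s,u)-\phi^-(s,u)\ge D,\qquad|\phi^\pm(s,u)|\le\rho D,\qquad|\phi^\pm(s,u)-\phi^\pm(s,v)|\le\rho D\,|\ln u-\ln v|.
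\]
\end{assumption}
For model~\eqref{eq:vehicle} we have $w|\partial_w\phi^\pm|\le\gamma\whi+g\mu/2$ almost everywhere, so the assumption holds with
\[
D=g\mu,\qquad\rho=1+\frac{1+c}{\mu}+\frac{\gamma\whi}{g\mu}.
\]

We extend $\phi^\pm(s,\cdot)$ continuously to $\mathbb R$ by constants outside $[\wlo,\whi]$. The extension has Lipschitz constant $\rho D/\wlo$. A \emph{curve} is a Lipschitz function that satisfies~\eqref{eq:dyn} on an interval, and a \emph{profile} is a curve that also satisfies~\eqref{eq:lim}. We write $\wedge$ for the pointwise minimum and $\vee$ for the pointwise maximum. Curves and profiles are closed under both operations, since almost everywhere the result has the value and the derivative of one of the two arguments.

Let $A_{p,u}$ and $B_{p,u}$ be the solutions of $w'=\phi^+(s,w)$ and $w'=\phi^-(s,w)$ with $w(p)=u$. They describe full acceleration and full braking, and they are continuous and increasing in $u$. For a curve $w$ and any such solutions $A$ and $B$, Gronwall's inequality gives the comparison principle:
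\begin{itemize}
\item each of the inequalities $w\le A$ and $w\ge B$, if true at one position, is true at all later positions;
\item each of the inequalities $w\ge A$ and $w\le B$, if true at one position, is true at all earlier positions.
\end{itemize}

For compact intervals $I,J$, let $X(p,I;q,J)$ be the set of profiles on $[p,q]$ with $w(p)\in I$ and $w(q)\in J$. It is a lattice, and by the Arzel\`a--Ascoli theorem it is compact in the uniform norm. The travel time $T(w)=\int_p^q(2w)^{-1/2}ds$ is continuous and strictly decreasing in $w$. Hence, if the lattice is nonempty, a minimizer of $T$ is its greatest element and a maximizer is its least element.

\begin{lmm}
\label{lem:path}
Let $y\le z$ be profiles on $[p,q]$. Then
\begin{equation}
\label{eq:family}
w_\theta=y\vee(z\wedge A_{p,\theta}),\qquad\theta\in\mathbb R,
\end{equation}
is a continuous nondecreasing family of profiles, equal to $y$ for small $\theta$ and to $z$ for large $\theta$. Its members can be parametrized continuously by their travel time, which ranges over $[T(z),T(y)]$.
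\end{lmm}
\begin{proof}
Each $w_\theta$ is a curve lying between $y$ and $z$, so it is a profile. Since $\phi^+$ is bounded, $A_{p,\theta}$ tends uniformly to $\pm\infty$ with $\theta$. The family is therefore a compact, connected and totally ordered set containing $y$ and $z$. On it $T$ is continuous and injective, hence a homeomorphism onto $[T(z),T(y)]$.
\end{proof}

The next lemma takes the place of convexity.
\begin{lmm}
\label{lem:conn}
Let $y$ and $z$ be the least and greatest elements of $X=X(p,I;q,J)$. The set $\{w\in X:T(w)=\tau\}$ is nonempty if and only if $T(z)\le\tau\le T(y)$, and it is path-connected.
\end{lmm}
\begin{proof}
The first claim follows from Lemma~\ref{lem:path}. Let $w,\tilde w\in X$ have travel time $\tau$, and set $\Theta=T(w\wedge\tilde w)-\tau$. Lemma~\ref{lem:path} gives monotone paths $x_\theta$ and $\tilde x_\theta$, $\theta\in[0,\Theta]$, from $w\wedge\tilde w$ to $w$ and to $\tilde w$, with $T(x_\theta)=T(\tilde x_\theta)=T(w\wedge\tilde w)-\theta$. At each position, one of the two paths stays equal to $w\wedge\tilde w$. The two savings of time therefore add up:
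\[
T(x_\theta\vee\tilde x_{\Theta-\theta})=T(w\wedge\tilde w)-\theta-(\Theta-\theta)=\tau.
\]
These profiles lie in $X$ and form a path from $\tilde w$ to $w$.
\end{proof}

Let $a=(s_a,t_a)$ and $b=(s_b,t_b)$ be points of the position--time plane with $s_a<s_b$. A \emph{leg} from $a$ to $b$ is a profile on $[s_a,s_b]$ with travel time $t_b-t_a$. We denote by $R_{ab}(I)$ the set of final speeds of the legs whose initial speed is in $I$, and write $R_{ab}(u)$ when $I=\{u\}$. By Lemma~\ref{lem:conn}, $R_{ab}(I)$ is a compact interval, possibly empty.

To compute it, let $y$ and $z$ be the least and greatest elements of $X(s_a,I;s_b,[\wlo,\whi])$. By comparison, for $v\in[y(s_b),z(s_b)]$ the least and greatest elements with final speed $v$ are
\begin{equation}
\label{eq:family2}
y_v=y\vee A_{s_b,v},\qquad z_v=z\wedge B_{s_b,v}.
\end{equation}
Thus $R_{ab}(I)$ consists of the $v$ with $T(z_v)\le t_b-t_a\le T(y_v)$, and both travel times are continuous and nonincreasing in $v$. A leg with a given final speed $v$ is found in the family~\eqref{eq:family} between $y_v$ and $z_v$.

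We count each of the following as one \emph{operation}, carried out exactly:
\begin{itemize}
\item an arithmetic operation or a comparison of real numbers;
\item finding the least and greatest elements of a set $X(p,I;q,J)$, or finding that it is empty. This is the obstacle-free problem;
\item solving a scalar monotone equation $T=\tau$ along one of the families~\eqref{eq:family} and~\eqref{eq:family2};
\item evaluating the speed or the passage time of a constructed profile at a given position.
\end{itemize}
Computing $R_{ab}(I)$, or a leg from $I$ to a given final speed, then takes $O(1)$ operations.

\section{Propagation of the reachable speeds}
\label{sec:prop}
The \emph{corners} of $O_j$ are the points $(q_j,t_j^-)$ and $(p_j,t_j^+)$, whenever their time is finite. Let $V$ consist of the origin $o=(0,0)$ and of all corners. A profile that starts at a point $a$ has passage times $t_w(s)=t_a+\int_{s_a}^s(2w)^{-1/2}$. We call it \emph{free} if the graph of $t_w$ meets no obstacle.

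\begin{lmm}
\label{lem:contact}
Let $\mathcal L$ be a connected set of profiles starting at $a$, containing both a free and a non-free profile.
\begin{enumerate}
\item[(i)] If $\mathcal L$ consists of legs from $a$ to $b$, some free member passes through a corner $a'$ with $s_a<s_{a'}<s_b$.
\item[(ii)] If $\mathcal L$ consists of profiles on $[s_a,s_f]$, some free member passes through a corner $a'$ with $s_a<s_{a'}$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $[p,q]$ be the intersection of $[p_j,q_j]$ with the domain of the profiles. If it is nonempty, $w$ hits $O_j$ exactly when $t_w(q)>t_j^-$ and $t_w(p)<t_j^+$. This is an open condition. By connectedness, some free $w\in\mathcal L$ is a limit of members $w_i$ that hit the same obstacle $O_j$. Hence either $t_w(q)=t_j^-<t_{w_i}(q)$ or $t_w(p)=t_j^+>t_{w_i}(p)$.

At the position where equality holds, the members of $\mathcal L$ do not all have the same passage time. This position is therefore different from $s_a$ and, in case (i), from $s_b$. It follows that it is $q_j$ in the first alternative and $p_j$ in the second.
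\end{proof}

Set $F_o=\{\winit\}$. For $b\in V\setminus\{o\}$, let $F_b$ be the set of final speeds of the free legs from $o$ to $b$ with initial speed $\winit$. Algorithm~\ref{alg:main} computes these sets. It decides the fate of a whole interval of speeds by testing a single, arbitrary leg.

\begin{algorithm}[H]
\small
\begin{algorithmic}[1]
\State Set $F_o=\{\winit\}$
\For{$b\in V\setminus\{o\}$, by nondecreasing $s_b$}
\State Set $W=\emptyset$
\For{$a\in V$ with $s_a<s_b$, by nonincreasing $s_a$, and each connected component $I$ of $F_a$}
\State List the connected components of $R_{ab}(I)\setminus W$
\For{each listed component $J$}
\State Compute one leg from $a$ to $b$ with initial speed in $I$ and final speed in $J$
\State If it is free, add $J$ to $W$ and record $(a,I)$ as the parent of $J$ \label{lin:test}
\EndFor
\EndFor
\State Set $F_b=W$
\EndFor
\State For each $a\in V$ and each component $I$ of $F_a$, compute the greatest element $z$ of $X(s_a,I;s_f,\{\wfin\})$, if any \label{lin:last}
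\State If no such $z$ is free, report infeasibility
\State Otherwise take a free $z$ minimizing $t_a+T(z)$, and extend it back to $o$ through the parents
\end{algorithmic}
\caption{\label{alg:main} Computation of the sets $F_b$ and of a minimum-time profile}
\end{algorithm}

To count the components we use a recursive definition. The only interval \emph{generated at} $o$ is $\{\winit\}$. An interval is \emph{generated at} $b\ne o$ if it contains a nonempty set $R_{ab}(I)$, where $a\in V$, $s_a<s_b$, and $I$ is a compact interval generated at $a$.

\begin{proposition}
\label{prop:alg}
Algorithm~\ref{alg:main} computes the sets $F_b$ and solves problem~\eqref{eq:obj}--\eqref{eq:bc} for $\lambda=0$. While $b$ is being processed, every component of $W$ is generated at $b$. If $W$ never has more than $K\ge1$ components, the algorithm takes $O(m^3K^2)$ operations.
\end{proposition}
\begin{proof}
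Fix $b$, and assume the claims for the earlier points of $V$. We show that, after each pair $(a,I)$, the set $W$ consists exactly of the final speeds of the free legs to $b$ from the pairs processed so far. In particular $W$ is compact.

Consider the next pair $(a,I)$ and a listed component $J$. Let $\mathcal L$ be the set of legs from $a$ to $b$ with initial speed in $I$ and final speed in $J$. It is connected, by Lemma~\ref{lem:conn} applied to the compact subintervals of $J$. Suppose that a free member of $\mathcal L$ passes through a corner $a'$ with $s_a<s_{a'}<s_b$. Since $I\subseteq F_a$, its speed at $a'$ lies in $F_{a'}$. All components of $F_{a'}$ have already been processed, so its final speed lies in $W$. This contradicts the choice of $J$. By Lemma~\ref{lem:contact}(i), either all members of $\mathcal L$ are free or none is, so the test at line~\ref{lin:test} preserves the invariant.

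The pair $(o,\{\winit\})$ is eventually processed, so the final $W$ contains $F_b$. The opposite inclusion follows by concatenating legs. Moreover, every leg from the parent of $J$ to a speed in $J$ is free, which justifies the backward extension.

When $J$ is added to $W$, either $J=R_{ab}(I)$ or $J$ is adjacent to a component of $W$. Hence every component of $W$ contains a nonempty set $R_{ab}(I)$, and is generated at $b$.

If the problem is feasible, it has an optimal solution by compactness. Among the optimal solutions choose one whose last point $a\in V$ has the largest position. Let $I$ be the component of $F_a$ that contains its speed at $a$. By Lemma~\ref{lem:path}, join its part on $[s_a,s_f]$ to the profile $z$ of line~\ref{lin:last} by a nondecreasing path. Every free member of this path extends back to $o$ and gives an optimal solution. So no free member passes through a later corner, and $z$ is free by Lemma~\ref{lem:contact}(ii). Thus the algorithm returns an optimal solution.

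Finally, $O(m^2K^2)$ legs are tested, each with $O(m)$ operations.
\end{proof}

It remains to bound $K$. The immediate estimate is exponential in $m$, since each component at each earlier corner may produce a new component at $b$.

\section{Speeds attainable between two corners}
\label{sec:two}
We show that the intervals $R_{ab}(u)$ overlap strongly, except near the two ends of the range of $u$. Near those ends, they preserve the order of magnitude of the distance from the end.

In this section we rescale position so that $D=1$. Curves then have slope at most $\rho$ in absolute value. The difference of the travel times of two profiles is the signed area between their graphs, weighted with a density proportional to $w^{-3/2}$. We rescale time so that this density lies in $[1,\kappa^2]$ on $[\wlo,\whi]$. We set
\[
\beta_1=\frac1{8\rho\kappa},\qquad\beta_2=36\rho\kappa^2,\qquad\sigma=\frac{\beta_1}{4\beta_2}=\frac1{1152\rho^2\kappa^3},\qquad\nu=\rho^2\log(2\rho\kappa).
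\]

Let $y\le z$ be profiles on an interval, which we write as $[0,p]$, with $y(p)=z(p)$. Set $U=z(0)-y(0)$ and $\Theta=T(y)-T(z)$. For $x\in[0,U]$, consider the profiles $w$ with $y\le w\le z$ and $w(0)=y(0)+x$. By Lemma~\ref{lem:path}, their savings of time $T(y)-T(w)$ form the interval $G(x)=[G^-(x),G^+(x)]$, where
\[
G^-(x)=T(y)-T(y\vee B_{0,y(0)+x}),\qquad G^+(x)=T(y)-T(z\wedge A_{0,y(0)+x}).
\]
Both functions are nondecreasing, $G^-(0)=0$, $G^+(U)=\Theta$, and the intervals $G(x)$ cover $[0,\Theta]$. The \emph{reflection} $\bar G(x)=\Theta-G(U-x)$ describes in the same way the losses of time with respect to $z$, for the initial speed $z(0)-x$.

The next lemma says that a small deficit of initial speed can be made up, unless $y$ or $z$ is reached almost immediately.
\begin{lmm}
\label{lem:key}
Let $0\le x<x+d\le U$ and $u=y(0)+x$. Assume that $d\le u/(72\rho^2)$ and $G^+(x)<G^-(x+d)$. Then, at some position $s\le6d$, either $A_{0,u}$ meets $z$ or $B_{0,u+d}$ meets $y$. In the first case $U-x\le12\rho d$, and in the second case $x+d\le12\rho d$.
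\end{lmm}
\begin{proof}
The last sentence holds because the distance between two curves changes at rate at most $2\rho$. Write $A=A_{0,u}$ and $B=B_{0,u+d}$. By comparison, $A\ge y$ and $B\le z$. Suppose that neither meeting occurs. Then $p>6d$, since $A(p)\ge y(p)=z(p)$. On $[0,6d]$ we have $z\wedge A=A$ and $y\vee B=B$.

On this interval $|A-u|\le6\rho d$ and $|B-u|\le7\rho d$, so both curves take values in $[0.9u,1.1u]$. Assumption~\ref{ass:main} gives
\[
(A-B)'\ge1-\rho\,|\ln A-\ln B|\ge1-\frac{13\rho^2d}{0.9u}\ge\frac12,
\]
and hence $A(s)-B(s)\ge s/2-d$. Over $[0,6d]$, the region between the graphs where $A<B$ has area at most $d^2$, and the region where $A>B$ has area at least $4d^2$. The density varies by a factor less than $2$ on $[0.9u,1.1u]$. So $A$ covers $[0,6d]$ in less time than $B$.

For $s\ge6d$ we have $A\ge B$, and therefore $z\wedge A\ge y\vee B$. Altogether $T(z\wedge A)<T(y\vee B)$. This means that $G^+(x)>G^-(x+d)$, a contradiction.
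\end{proof}

\begin{lmm}
\label{lem:three}
If $U>0$, the following properties hold for $G$, and also for $\bar G$.
\begin{enumerate}
\item[(i)] $G^+(x)\ge\beta_1xU$ for $x\in[0,U]$. In particular, $\Theta\ge\beta_1U^2$.
\item[(ii)] $G^-(x)\le\max\{G^+(0),\beta_2x^2\}$ for $x\in[0,\sigma U]$.
\item[(iii)] There is a grid $\sigma U=x_0<\dots<x_r=(1-\sigma)U$, with $r=O(\nu)$, such that $G(x_i)\cap G(x_{i+1})\ne\emptyset$ for all $i<r$.
\end{enumerate}
\end{lmm}
\begin{proof}
(i) Let $s\le U/(4\rho\kappa)$, so that also $s\le\wlo/(4\rho)$. Then $z(s)-y(s)\ge U/2$, and Gronwall's inequality gives $A_{0,y(0)+x}(s)-y(s)\ge xe^{-\rho s/\wlo}\ge x/2$. The area between $y$ and $z\wedge A_{0,y(0)+x}$ is thus at least $xU/(8\rho\kappa)$. For $\bar G$, use $z(s)-B_{0,z(0)-x}(s)\ge x/2$ in the same way.

(ii) Suppose that $G^-(x)>G^+(0)$, so that $x>0$. Since $x\le\sigma\whi\le\wlo/(72\rho^2)$, Lemma~\ref{lem:key} applies to the two values $0$ and $x$. Its first case is impossible, because $U>12\rho x$. So $B_{0,y(0)+x}$ meets $y$ at some $s^*\le6x$. Before $s^*$ it exceeds $y$ by at most $2\rho(s^*-s)$, and after $s^*$ it does not exceed $y$. The area between them is at most $36\rho x^2$, which gives $G^-(x)\le\beta_2x^2$. For $\bar G$, apply Lemma~\ref{lem:key} to $U-x$ and $U$. Now the second case is impossible, and the same estimate bounds the area between $A_{0,z(0)-x}$ and $z$.

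(iii) Let $0<d\le\min\{x,U-x\}/(72\rho^2)$. Since $y(0)+x\ge x$, the condition on $d$ in Lemma~\ref{lem:key} holds, and both of its cases are impossible. Hence $G(x)$ and $G(x+d)$ intersect. Taking the largest such steps, we go from $\sigma U$ to $(1-\sigma)U$ in $O(\rho^2\log(1/\sigma))=O(\nu)$ steps. The reflected grid works for $\bar G$.
\end{proof}

We now apply these properties at both ends of a leg.
\begin{proposition}
\label{prop:tips}
Suppose that there is a leg from $a$ to $b$, and let $[u_0,u_1]$ be the interval of the initial speeds of all such legs. There is a set $\Lambda_{ab}$ of $O(\nu)$ speeds, called \emph{landmarks}, which contains two \emph{tips} $v_0\in R_{ab}(u_0)$ and $v_1\in R_{ab}(u_1)$ and has the following property. For every $u\in[u_0,u_1]$, at least one of these statements holds:
\begin{enumerate}
\item[(a)] $R_{ab}(u)$ contains a landmark;
\item[(b)] for some $i\in\{0,1\}$ the distance $x=|u-u_i|$ is positive and, for every $e\in[x/2,2x]$, the set $R_{ab}(u)$ contains $v_i+e$ or $v_i-e$.
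\end{enumerate}
\end{proposition}
\begin{proof}
The claim is trivial if $u_0=u_1$, so let $U=u_1-u_0>0$. Take legs $Y$ and $Z$ with initial speeds $u_0$ and $u_1$. Since their travel times agree, they have a first meeting position $p\in(s_a,s_b)$. Let $y\le z$ be their restrictions to $[s_a,p]$, and define $\Theta$ and $G$ as above.

On $[p,s_b]$, the leg $Z$ takes $\Theta$ more time than $Y$. Apply Lemma~\ref{lem:path} to $Y\wedge Z$ and $Y\vee Z$ on this interval. We obtain profiles $\tilde y\le\tilde z$, both starting with speed $y(p)$, whose travel times are those of $Z$ and $Y$ on $[p,s_b]$, respectively. Thus
\[
T(\tilde y)-T(\tilde z)=\Theta,\qquad T(y)+T(\tilde z)=t_b-t_a.
\]
Set $v_0=\tilde z(s_b)$, $v_1=\tilde y(s_b)$ and $U'=v_0-v_1$. For $e\in[0,U']$, let $H(e)$ be the interval of the losses $T(w)-T(\tilde z)$ of the profiles with $\tilde y\le w\le\tilde z$ and $w(s_b)=v_0-e$. Assumption~\ref{ass:main} is preserved when we reverse $s$ and replace $(\phi^-,\phi^+)$ by $(-\phi^+,-\phi^-)$. Hence $H$ is a reflection as defined above, and Lemma~\ref{lem:three} holds for $H$, with $U'$ in place of $U$, if $U'>0$.

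A saving before $p$ followed by an equal loss after $p$ gives a leg. Therefore
\begin{equation}
\label{eq:match}
G(x)\cap H(e)\ne\emptyset\quad\Longrightarrow\quad v_0-e\in R_{ab}(u_0+x).
\end{equation}
In particular $v_i\in R_{ab}(u_i)$. If $U'=0$, then $H(0)=[0,\Theta]$ and the landmark $v_0$ suffices. Otherwise, we take as landmarks the speeds $v_0-e$ for the following values of $e$:
\begin{itemize}
\item $0$, $U'$ and the grid points of $H$;
\item for each two consecutive grid points $x_i,x_{i+1}$ of $G$, one $e$ such that $H(e)$ meets $G(x_i)\cap G(x_{i+1})$;
\item one $e$ with $G^+(0)\in H(e)$, and one with $G^-(U)\in H(e)$.
\end{itemize}

Suppose that $R_{ab}(u_0+x)$ contains no landmark. By monotonicity, $G(x)\supseteq G(x_i)\cap G(x_{i+1})$ whenever $x_i\le x\le x_{i+1}$. So $x<\sigma U$ or $x>(1-\sigma)U$. The two cases are exchanged by reflecting both $G$ and $H$, and we treat the first. Note that $x>0$, because $v_0\in R_{ab}(u_0)$. Since $G^+(0)\notin G(x)$, we have $G^-(x)>G^+(0)$. Parts (i) and (ii) of Lemma~\ref{lem:three} then give
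\begin{equation}
\label{eq:wide}
G^-(x)\le\beta_2x^2\le\beta_2\sigma^2U^2<\Theta/2,\qquad G^+(x)\ge\beta_1xU.
\end{equation}

The intervals of $H$ at its grid points cover $[H^-(\sigma U'),H^+((1-\sigma)U')]$. By~\eqref{eq:match}, $G(x)$ misses this interval, and it also misses $H(0)$ and $H(U')$. So it lies in one of the open intervals
\[
\big(H^+(0),\,H^-(\sigma U')\big),\qquad\big(H^+((1-\sigma)U'),\,H^-(U')\big).
\]
If the second one is nonempty, Lemma~\ref{lem:three} applied to $\bar H$ shows that its left end is at least $\Theta-\beta_2\sigma^2U'^2>\Theta/2$. By~\eqref{eq:wide}, $G(x)$ therefore lies in the first one. Lemma~\ref{lem:three}(ii) applied to $H$ now yields
\[
\beta_1xU\le G^+(x)<H^-(\sigma U')\le\beta_2\sigma^2U'^2,
\]
that is, $xU<\sigma U'^2/4$. Since $x<\sigma U$, we obtain $2x<\sigma U'$. For $e\in[x/2,2x]$, Lemma~\ref{lem:three} and the identity $\beta_1=4\beta_2\sigma$ give
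\[
H^-(e)\le\max\{H^+(0),4\beta_2x^2\}\le G^+(x),\qquad H^+(e)\ge\frac{\beta_1xU'}{2}\ge\frac{\beta_1x^2}{\sigma}\ge G^-(x).
\]
Thus $G(x)$ and $H(e)$ intersect, and~\eqref{eq:match} gives (b).
\end{proof}

\section{A polynomial bound on the number of intervals}
\label{sec:count}
Proposition~\ref{prop:tips} still allows many disjoint intervals at smaller and smaller distances from a tip. We show that only polynomially many orders of magnitude of these distances are needed.

\begin{thrm}
\label{thm:count}
Let Assumption~\ref{ass:main} hold, and let $V$ be any set of $n$ points of $[0,s_f]\times\mathbb R$ containing $o$. For each $b\in V$ there is a set of $O(\nu n^4)$ speeds which meets every interval generated at $b$. The implied constant is absolute.
\end{thrm}
\begin{proof}
Let $\Lambda_b$ be the union of the sets $\Lambda_{ab}$ over $a\in V$, and let $\Pi_b$ be the set of their tips. Put $\Lambda_o=\{\winit\}$ and $\Pi_o=\emptyset$. Then $|\Lambda_b|=O(\nu n)$ and $|\Pi_b|\le2n$. For a finite set $S$ of positive numbers, called \emph{scales}, define
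\[
N_b(S)=\Lambda_b\cup\{v\pm e:\ v\in\Pi_b,\ e\in S\}.
\]
It suffices to construct $S$, with $|S|=O(\nu n^3)$, such that $N_b(S)$ meets every interval generated at $b$, for all $b$.

We start from $S=\emptyset$ and process the points $b\ne o$ by nondecreasing position. Let $S_b$ be the current set when we reach $b$. Consider each $a$ from which there is a leg to $b$, each end $u_i$ of the corresponding interval $[u_0,u_1]$, and each $u\in N_a(S_b)$ with $x=|u-u_i|>0$. We insert $x$ into $S$ unless $S$ already has an element in $[x/2,2x]$. Any two scales therefore differ by a factor greater than $2$.

We first check by induction that the construction works. Let $J\supseteq R_{ab}(I)\ne\emptyset$, where $I$ is generated at $a$. By induction, $I$ contains some $u\in N_a(S_b)$. If $u\notin[u_0,u_1]$, then $I$ contains $u_0$ or $u_1$, so $J$ contains a tip. If $u\in[u_0,u_1]$, then $J\supseteq R_{ab}(u)$ and Proposition~\ref{prop:tips} applies. In case (a), $J$ contains a landmark. In case (b), once $b$ is processed there is a scale $e\in[x/2,2x]$, and $J$ contains one of the speeds $v_i\pm e\in N_b(S)$.

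We now count the insertions for fixed $a$, $b$ and $i$. The speeds $u\in\Lambda_a$ cause $O(\nu n)$ of them. Fix a tip $v\in\Pi_a$, set $\delta=|v-u_i|$, and consider the speeds $u=v\pm e$ with $e\in S_b$:
\begin{itemize}
\item if $e\ge2\delta$, then $e/2\le x\le3e/2$. So $e\in[x/2,2x]$ and nothing is inserted;
\item if $e\le\delta/2$, then $\delta/2\le x\le3\delta/2$. At most two scales fit in this range, so all these $e$ together cause at most two insertions;
\item at most two scales satisfy $\delta/2<e<2\delta$, and they cause at most four insertions.
\end{itemize}
Each tip thus causes at most six insertions, however large $S_b$ is. Each of the $O(n^2)$ triples $(a,b,i)$ contributes $O(\nu n)$ scales, as required.
\end{proof}

We can now state the main result.
\begin{thrm}
\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\lambda=0$, and let $\nu=\rho^2\log(2\rho\kappa)$. Then each set $F_b$ is a union of $O(\nu m^4)$ intervals. Algorithm~\ref{alg:main} either establishes that problem~\eqref{eq:obj}--\eqref{eq:bc} is infeasible or returns a globally optimal solution. It takes $O(\nu^2m^{11})$ operations, in the sense of Section~\ref{sec:lattice}.
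\end{thrm}
\begin{proof}
By Proposition~\ref{prop:alg}, the components of $W$ are disjoint intervals generated at $b$. Since $|V|\le2m+1$, Theorem~\ref{thm:count} allows us to take $K=O(\nu m^4)$ in that proposition.
\end{proof}
Landmarks and scales appear only in the analysis. The actual cost is $O(m^3K^2)$, where $K$ is the number of intervals that do occur.

\section{Travel time and energy consumption}
\label{sec:energy}
We return to model~\eqref{eq:vehicle} with $\lambda\ge0$. Rounding speeds and times to a grid can close a narrow passage between obstacles, or open one that does not exist. We therefore use a grid only to estimate the cost, and leave feasibility to the exact propagation.

\begin{thrm}
\label{thm:energy}
Fix the vehicle in~\eqref{eq:vehicle}, $\lambda$ and $\whi$. Let the path have length $s_f\ge1$ and consist of $k$ pieces, in the interior of which $\alpha$, $\wmin$ and $\wmax$ are constant. Add a deadline $t_w(s_f)\le\bar T$ to~\eqref{eq:dyn}--\eqref{eq:bc}, and let $\mathcal C^*$ be the infimum of the cost. For every $\varepsilon\in(0,1)$ one can either establish infeasibility or compute a profile that satisfies all constraints and has cost at most $\mathcal C^*+\varepsilon$. The number of operations is polynomial in $m$, $k$, $s_f$, $\bar T$, $1/\varepsilon$ and $\log\kappa$.
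\end{thrm}
\begin{proof}
Implied constants depend only on the vehicle, $\lambda$ and $\whi$. Let $\psi(f)=\max\{\eta f,f\}$. This function is $1$-Lipschitz, and $\psi(\int f)\le\int\psi(f)$, with equality if $f$ does not change sign. Divide the path into \emph{cells} $C_i=[r_{i-1},r_i]$ of equal length $h<1$, to be chosen later.

\medskip\noindent\emph{Step 1: a score that depends on finitely many choices.}
Call \emph{gates} the positions $r_i$ and $r_i-h^2$, for $i\ge1$. Divide $[0,\bar T]$ into $\lceil\bar T/h^4\rceil$ equal closed \emph{slots}. A \emph{schedule} assigns a slot to each gate. A profile \emph{follows} it if it passes each gate within the assigned slot. A profile meets the deadline exactly when it follows some schedule.

The time spent on $[r_i-h^2,r_i]$ is $\tau=h^2/\sqrt{2w(\xi)}$ for some $\xi$ in this interval, and the schedule determines $\tau$ up to $h^4$. The map $\tau\mapsto h^4/(2\tau^2)$ has Lipschitz constant $O(h^{-2})$ for $\tau\ge h^2/\sqrt{2\whi}$. Hence the two slots give an estimate $\omega_i\in[0,\whi]$ of $w(r_i)$ with error $O(h^2)$. With $\omega_0=\winit$, the number
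\[
\omega_i-\omega_{i-1}+h\gamma\omega_i+g\int_{C_i}(\sin\alpha+c)\,ds
\]
differs from $\int_{C_i}f$ by $O(h^2)$. Apply $\psi$ to it and round the result to a multiple $\psi_i$ of $h^2$. The \emph{score} $\Sigma$ of the schedule is the right end of its last slot plus $\lambda M\sum_i\psi_i$. Every profile that follows the schedule satisfies
\begin{equation}
\label{eq:score}
\Sigma=t_w(s_f)+\lambda M\sum_i\psi\Big(\int_{C_i}f\Big)+O(s_fh)\le\mathcal C(w)+O(s_fh).
\end{equation}

\medskip\noindent\emph{Step 2: exact minimization of the score.}
The \emph{label} of a schedule at position $s$ consists of its last three slots at gates not beyond $s$, and of the sum of the $\psi_i$ with $r_i\le s$. There are polynomially many labels. A label and the next slot determine the next label, and the label at $s_f$ determines the score.

Add to $V$ all points formed by a gate and an end of a slot. Let $F_{b,\ell}$ be the set of speeds attainable at $b$ by free profiles that follow a partial schedule with label $\ell$ at $s_b$. We run Algorithm~\ref{alg:main} with pairs $(b,\ell)$ and $(a,\ell')$ in place of $b$ and $a$. At line~\ref{lin:test} we accept a leg if it is free and follows slots, at the gates in $(s_a,s_b]$, which turn $\ell'$ into $\ell$. This is checked by propagating the set of possible labels through these gates.

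The proof of Proposition~\ref{prop:alg} carries over as follows. If one member of $\mathcal L$ is accepted, fix its slots. Following the slot $[t',t'']$ at a gate $r$ means avoiding the obstacles $\{r\}\times(-\infty,t')$ and $\{r\}\times(t'',\infty)$, whose corners are in $V$. Suppose that a free member of $\mathcal L$ follows these slots and passes through an intermediate $a'\in V$. Its speed there lies in $F_{a',\ell''}$, where $\ell''$ is the intermediate label, so its final speed is already in $W$. This is impossible. By Lemma~\ref{lem:contact}(i), applied with the added obstacles, all members of $\mathcal L$ are accepted. As before, the components of $W$ are generated at $b$, so Theorem~\ref{thm:count} bounds their number.

For each attainable final label, choose a feasible profile with that label whose last point $a\in V$ has the largest position. Let $\ell'$ be its label at $a$, and let $I$ be the component of $F_{a,\ell'}$ containing its speed there. By Lemma~\ref{lem:contact}(ii), all members of the connected set $X(s_a,I;s_f,\{\wfin\})$ are free and follow the same remaining slots. So line~\ref{lin:last} finds every attainable final label. We either establish infeasibility or obtain a feasible profile $\tilde w$, with force $\tilde f$, that follows a schedule of minimum score. By~\eqref{eq:score},
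\begin{equation}
\label{eq:best}
t_{\tilde w}(s_f)+\lambda M\sum_i\psi\Big(\int_{C_i}\tilde f\Big)\le\mathcal C^*+O(s_fh).
\end{equation}

\medskip\noindent\emph{Step 3: removal of the oscillations of the force.}
Call a cell \emph{special} if it contains some $p_j$, some $q_j$ or an end of a road piece. There are $O(m+k)$ special cells. The other cells form $O(m+k)$ maximal \emph{runs}, on each of which the data are constant.

On a subinterval of a run, consider the profiles with the same end speeds as $\tilde w$. The greatest is $z=A\wedge\wmax\wedge B$, where $A$ is the acceleration curve through the left end and $B$ is the braking curve through the right end. Indeed, the equations are autonomous, so $A$ and $B$ are monotone, and they can both exceed $\wmax$ only if $\phi^-(\wmax)<0<\phi^+(\wmax)$. Thus $z$ accelerates, holds the limit and brakes, in this order, with some arcs possibly absent. Likewise, the least profile $y$ brakes, holds $\wmin$ and accelerates. On each arc the force has constant sign.

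Call a cell \emph{slow} if $\tilde w<h^{1/3}$ somewhere in it. On such a cell $\sqrt{2\tilde w}=O(h^{1/6})$, so the slow cells have total length $O(\bar Th^{1/6})$. On each cell that is neither special nor slow, replace $\tilde w$ by $z\wedge\zeta$. Here $z$ refers to the cell, and $\zeta$ is the higher of the two solutions of $f=0$ through the end points of $\tilde w$. Since $\zeta$ is monotone, it stays above $\wmin$, and $z\wedge\zeta$ is a profile with the same end speeds.

The function $e^{\gamma s}(z-\zeta)$ has derivative $e^{\gamma s}$ times the force of $z$. So it is first nondecreasing and then nonincreasing, and it vanishes at one end of the cell. Its minimum with $0$ is therefore monotone. This means that the force of $z\wedge\zeta$ does not change sign.

Let $\hat w$ be the resulting profile and $\hat f$ its force. We have $|\hat w-\tilde w|=O(h)$, so the integral of the force over a cell changes by $O(h^2)$. Since forces are bounded,
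\begin{equation}
\label{eq:smooth}
\int_0^{s_f}\psi(\hat f)\le\sum_i\psi\Big(\int_{C_i}\tilde f\Big)+O\big(s_fh+(m+k)h+\bar Th^{1/6}\big).
\end{equation}
For small $h$, both profiles are at least $h^{1/3}/2$ on the modified cells. Hence the travel time of each run changes by $O(s_fh^{1/2})$.

\medskip\noindent\emph{Step 4: restoration of the passage times.}
Let $y$ and $z$ now refer to a whole run. We have $y\le\tilde w\le z$ on the run. So the family~\eqref{eq:family} between $y$ and $\hat w$, or the one between $\hat w$ and $z$, contains a profile $w$ with exactly the travel time of $\tilde w$ on the run. We replace $\hat w$ by $w$.

Let $\Delta=\max|w-\hat w|$ on the run. The difference $w-\hat w$ has constant sign, has Lipschitz constant $O(1)$, and vanishes at both ends. So $\Delta^2$ is at most a constant times the difference of the travel times, and $\Delta=O(s_f^{1/2}h^{1/4})$. By comparison, $w$ equals $\hat w$ except on one subinterval, where it equals $y\vee A$ or $z\wedge A$ for an acceleration curve $A$. There it consists of at most four arcs with force of constant sign. On such an arc, of length $L$,
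\[
\int\psi(f)=\psi\Big(\int f\Big)\le\psi\Big(\int\hat f\Big)+(2+\gamma L)\Delta\le\int\psi(\hat f)+(2+\gamma L)\Delta.
\]
Over all runs, the energy increases by $O((m+k+s_f)s_f^{1/2}h^{1/4})$.

The final profile has the same passage times as $\tilde w$ at all $p_j$, at all $q_j$ and at $s_f$. It is therefore feasible. By~\eqref{eq:best} and~\eqref{eq:smooth}, its cost is at most
\[
\mathcal C^*+O\big((m+k+s_f+\bar T)^2h^{1/6}\big).
\]
A polynomially large value of $1/h$ makes the error at most $\varepsilon$.
\end{proof}

\section{Hardness for vanishing grip}
\label{sec:hard}
The correctness of Algorithm~\ref{alg:main} does not use the lower bound on $\phi^+-\phi^-$ in Assumption~\ref{ass:main}. The bound on the number of intervals cannot do without it.

\begin{proposition}
\label{prop:hard}
Suppose that the friction coefficient may vanish on part of the road. Then $F_b$ can have $2^{\Omega(m)}$ components, and deciding the feasibility of~\eqref{eq:dyn}--\eqref{eq:bc} is NP-hard. This holds even on a level road without drag, rolling resistance or power limit.
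\end{proposition}
\begin{proof}
We reduce from \textsc{Partition}~\cite{Karp}: given positive integers $n_1,\ldots,n_k$, decide whether some signed sum $\sum_i\pm n_i$ vanishes. Let $C=\sum_in_i$, $\delta=1/(256(k+1)C^2)$ and $L=16\delta C$, so that $(k+1)L^2=\delta$. Let $s_f=k+1$. Set $\phi^\pm=\pm1$ on the patches of length $L$ centered at $j-1/2$, $j=1,\ldots,k+1$, and $\phi^\pm=0$ elsewhere.

In terms of $x=1/\sqrt{2w}$, impose $0.9\le x\le1.1$ and $x(0)=x(s_f)=1$. Outside the patches $x$ is constant. On a patch the constraint is $|x'|\le x^3$, which allows every slope of size at most $1/2$ and none of size above $2$. Three obstacles at each position $j\le k$ leave only the passage times $j\pm\delta n_j$. Two obstacles at $k+1$ leave only the time $k+1$.

Put $\xi_j=x(j)-1$ and $\theta_j=t_w(j)-j$. Comparing $x$ with its chord on the $j$-th patch gives
\[
\left|\theta_j-\theta_{j-1}-\tfrac12(\xi_{j-1}+\xi_j)\right|\le L^2.
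\]
By induction on $j$,
\begin{equation}
\label{eq:part}
\Big|(-1)^j(\xi_j-2\theta_j)-4\sum_{i<j}(-1)^i\theta_i\Big|\le2jL^2\le2\delta.
\end{equation}
Both left-hand sides vanish when $x$ is affine on every patch.

For a feasible profile, $\xi_{k+1}=\theta_{k+1}=0$. Then~\eqref{eq:part} shows that a signed sum of the $n_i$ has size at most $1/2$, so it vanishes. Conversely, given any signs for the $\theta_i$, define the $\xi_j$ so that the left-hand side of~\eqref{eq:part} is zero, and let $x$ be affine on the patches. Then $|\xi_j|\le4\delta C<0.1$, and the slopes have size at most $8\delta C/L=1/2$. This is a free profile, and it ends with $x(s_f)=1$ if the signed sum vanishes.

Finally, take $n_i=2^i$ and $b=(k+1,k+1)$. The $2^k$ signed sums differ pairwise by at least $4$. All of them are attained, and by~\eqref{eq:part} they give different components of $F_b$, while $m=3k+2$.
\end{proof}

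\section{Conclusions}
\label{sec:concl}
Temporarily blocked zones disconnect the feasible region of the speed planning problem, but the lattice of obstacle-free profiles still determines its complexity. The level sets of the travel time in this lattice are connected, so one collision test settles a whole interval of speeds. Under Assumption~\ref{ass:main} and with a positive lower speed limit, only polynomially many such intervals arise. This gives an exact minimum-time algorithm and, for piecewise constant road data and a deadline, an additive approximation scheme for time and energy with exactly feasible output.

The operation counts refer to the real-number model of Section~\ref{sec:lattice}; we have not analyzed bit complexity or optimized the exponents. The results do not cover exact stops, or obstacles with slanted sides, such as a preceding vehicle, which rectangles can only approximate.

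\end{document}
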